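# On the Factorization of Continuous Strongly Quasinonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a separable infinite-dimensional Hilbert space, we show that a continuous quasinonexpansive mapping with a compact fixed-point set is strongly quasinonexpansive if and only if it is an infinite product, convergent uniformly on bounded sets, of continuous firmly quasinonexpansive mappings with the same fixed points. Among bounded or affine fixed-point sets, we characterize those for which every continuous averaged mapping is a finite product of this kind, and we find the worst-case number of factors up to an additive constant. Both factorizations fail in finite dimensions.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space, $C\subset H$ is closed and convex, and $\rightharpoonup$ stands for weak convergence. Recall that $T:C\to H$ is *quasinonexpansive* if $\operatorname{Fix}(T)\ne\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for $x\in C$ and $q\in\operatorname{Fix}(T)$. The mappings $T_\omega:=(1-\omega)I+\omega T$ with $T$ quasinonexpansive and $\omega\in(0,1)$ are called *averaged*. A quasinonexpansive $S$ is *strongly quasinonexpansive* if, for every $p\in\operatorname{Fix}(S)$ and every bounded sequence $\{x_n\}$, the condition $\|x_n-p\|-\|Sx_n-p\|\to0$ forces $x_n-Sx_n\to0$. Finally, $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

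Maingé [2] studied Moudafi's viscosity process [1] for averaged mappings. Wongchan and Saejung enlarged the class of mappings as follows.

**Theorem 1.1** (see [3, Theorem 2.3]). *Let $S:C\to C$ be strongly quasinonexpansive with $I-S$ demiclosed at zero, and let $f:C\to C$ be a contraction. If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the iterates $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n$ converge strongly to the fixed point of $P_{\operatorname{Fix}(S)}\circ f$.*

They also noticed that the argument in [2] attributes to every quasinonexpansive $T$ the inequality
$$\langle x-Tx,x-q\rangle\ge\|x-Tx\|^2\qquad(q\in\operatorname{Fix}(T)),\tag{1.1}$$
and that the repaired argument covers only $\omega<1/2$. Mappings which do satisfy (1.1) are called *firmly quasinonexpansive*. A metric projection shows that Theorem 1.1 reaches outside the range $\omega<1/2$ [3, Example 2.9].

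This example concerns a single relaxation, and it suggests a question about several. *Can the mappings in Theorem 1.1 be recovered by composing mappings for which (1.1) is true, or even mappings in the range $\omega<1/2$?*

The opposite direction is well understood. Strong nonexpansiveness and its quasinonexpansive analogue pass to finite products [4, 5]. So does averagedness, with explicit constants [6–8]. In particular, a product of $N$ firmly quasinonexpansive mappings with a common fixed point is averaged with $\omega=N/(N+1)$. The closest converse known to us is linear: Oikhberg [9] described the operators which are products of orthogonal projections and estimated the number of factors.

Our aim is to prove converses for continuous nonlinear mappings. We treat fixed-point sets which are bounded up to a closed subspace, and the factors are continuous self-mappings of $H$ with the same fixed points. The answer depends on the shape of the fixed-point set. When it is affirmative for finite products, the worst-case number of factors is asymptotic to $\pi^2/(4(1-\omega))$ as $\omega\to1$.

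Three ingredients are borrowed. Turning a vector by successive projections is classical (see, e.g., [9]). Using extra dimensions to make distances change monotonically is familiar from the Kneser–Poulsen problem [10]. Lemma 2.8 adapts a standard device of infinite-dimensional topology [11].

## 2. Result

We fix a nonempty set $F\ne H$, contained in $C$, of the form
$$F=F_0+L,\tag{2.1}$$
where $L$ is a closed subspace and $F_0$ is a bounded closed convex subset of $E:=L^\perp$. This covers bounded closed convex sets and closed affine subspaces. Write
$$P:=P_F,\qquad d(x):=\|x-Px\|,\qquad R(x):=d(x)+\operatorname{diam}F_0 .$$
Then $|\langle v,x-q\rangle|\le R(x)\|v\|$ for $v\in E$ and $q\in F$.

The *width* of $F$ along $v$ is $\operatorname{wd}(v):=\sup_{p,q\in F}\langle v,p-q\rangle$. We call $F$ *thin* if there are unit vectors $v_n\rightharpoonup0$ with $\operatorname{wd}(v_n)\to0$. Vectors of finite width lie in $E$, so thinness implies $\dim E=\infty$. The set $F$ is thin if its closed affine hull has infinite codimension. It is also thin if $F_0$ is compact and $\dim E=\infty$.

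For $\omega\in(0,1]$, define the *slack* of a pair $(u,w)$ by
$$\begin{aligned}\sigma_\omega(u,w)&:=\inf_{q\in F}\langle u-w,u-q\rangle-\frac{\|u-w\|^2}{2\omega}\\&=\frac12\inf_{q\in F}\Big(\|u-q\|^2-\|w-q\|^2-\frac{1-\omega}{\omega}\|u-w\|^2\Big).\end{aligned}\tag{2.2}$$
In particular, $\sigma_{1/2}(u,w)=\inf_{q\in F}\langle u-w,w-q\rangle$. The pair is an *$\omega$-step* if its slack is nonnegative. In that case
$$u-w\in E,\qquad\|u-w\|\le2\omega\,d(u),\qquad R(w)\le R(u).\tag{2.3}$$
Positive slack implies $u\ne w$, and hence $u\notin F$.

Let $\mathcal A_\omega(C)$ be the set of continuous $S:C\to H$ with $\operatorname{Fix}(S)=F$ for which every $(x,Sx)$ is an $\omega$-step, and put $\mathcal A_\omega:=\mathcal A_\omega(H)$. These are the continuous mappings $T_\omega$ with $T$ quasinonexpansive and $\operatorname{Fix}(T)=F$ (cf. [3, Proposition 1.2]). The classes increase with $\omega$, and $\omega=1/2$ corresponds to (1.1). An *infinite product* is a limit of $T_k\cdots T_1$ which is uniform on bounded sets.

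For $S\in\mathcal A_1(C)$, the functions
$$\ell(x):=\|x-Sx\|,\qquad D(x):=\inf_{q\in F}\big(\|x-q\|^2-\|Sx-q\|^2\big)$$
are continuous, since the infimum may be taken over $F_0$. We call $S$ *uniformly strongly quasinonexpansive* if $D(x_n)\to0$ implies $\ell(x_n)\to0$ for bounded $\{x_n\}$. This implies strong quasinonexpansiveness. The two notions agree if $F_0$ is compact: choose minimizers $q_n\in F_0$ for $D(x_n)$ and pass to a convergent subsequence.

We need the following theorem of Michael.

**Lemma 2.1** (see [12]). *Let $\Gamma$ be a lower semicontinuous multifunction on a metric space $Y$, with nonempty closed convex values in $H$. Every continuous selection of $\Gamma$ on a closed subset of $Y$ extends to a continuous selection on $Y$.*

Our main results are the next three theorems.

**Theorem 2.2.** *Let $F$ be a thin set of the form (2.1), let $\omega\in(0,1/2]$, and let $S\in\mathcal A_1(C)$. The following are equivalent:*

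(i) *$S$ is uniformly strongly quasinonexpansive;*

(ii) *$S$ is, on $C$, an infinite product of mappings $T_k\in\mathcal A_\omega$.*

*In this case, $I-S$ is demiclosed at zero if and only if the factors can be chosen with every $I-T_k$ demiclosed at zero.*

**Theorem 2.3.** *Let $F$ be a thin set of the form (2.1). Let $N\ge3$ and $S\in\mathcal A_\omega(C)$, where*
$$2\omega-1<\cos^N(\pi/N).\tag{2.4}$$

(a) *If $Sx\notin F$ for all $x\in C\setminus F$, then $S$ is, on $C$, a product of $N$ members of $\mathcal A_{1/2}$.*

(b) *If $F$ lies in a closed hyperplane, then $S$ is, on $C$, a product of $N+3$ members of $\mathcal A_{1/2}$.*

**Theorem 2.4.** *Let $F\neq H$ be of the form (2.1).*

(a) *If $N\ge3$ and $\cos^N(\pi/N)<2\omega-1<1$, then $I+2\omega(P-I)\in\mathcal A_\omega$ is not a product of $N$ or fewer members of $\mathcal A_{1/2}$.*

(b) *If $F$ lies in no closed hyperplane, then some $S\in\mathcal A_{3/4}$ is not a finite product of members of $\mathcal A_{1/2}$.*

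(c) *If $F$ has an interior point, or lies in a closed hyperplane without being thin, then some $S\in\mathcal A_{3/4}$ is neither a finite nor an infinite product of members of $\mathcal A_{1/2}$.*

**Corollary 2.5.** *Let $F\ne H$ be of the form (2.1).*

(a) *The finite products of members of $\mathcal A_{1/2}$ form exactly the class $\bigcup_{\omega<1}\mathcal A_\omega$ if and only if $F$ is thin and lies in a closed hyperplane.*

(b) *Let $F_0$ be compact and $\omega\in(0,1/2]$. The infinite products of members of $\mathcal A_\omega$ are exactly the strongly quasinonexpansive members of $\mathcal A_1$ if and only if $\dim E=\infty$.*

To factor $S$, we join $x$ to $Sx$ by steps which leave the segment $[x,Sx]$ in directions of small width. We then perturb the intermediate points so that each of them determines $x$. The passage from one point to the next becomes a continuous mapping, which we extend to $H$. Four lemmas prepare this construction.

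**Lemma 2.6.** *Let $(u,w)$ be an $\omega$-step, $M\ge R(u)$ and $0\le\delta\le M$. Moving $u$ and $w$ by vectors of $E$ of norm at most $\delta$ lowers the slack by at most $12\delta M/\omega$.*

*Proof.* Let $u',w'$ be the new points, $v=u-w$ and $v'=u'-w'$. Then $\|v\|\le2M$, $\|v'-v\|\le2\delta$ and $\|v'\|\le4M$. Hence $\|v'\|^2-\|v\|^2\le12\delta M$ and
$$\langle v',u'-q\rangle-\langle v,u-q\rangle=\langle v'-v,u-q\rangle+\langle v',u'-u\rangle\ge-6\delta M.$$
The claim follows from (2.2). □

The next two proofs use a simple consequence of partitions of unity. Suppose that each point of a metric space has a neighborhood on which a condition on $(x,t)$ holds for all $t$ above some threshold. Averaging these thresholds gives a continuous function $t(x)$ satisfying the condition everywhere.

**Lemma 2.7.** *Let $F$ be thin and let $X$ be a metric space. Let $a:X\to H$, $v:X\to E$ and $\varepsilon:X\to(0,\infty)$ be continuous, with $\|v\|\equiv1$. There is a continuous $e:X\to E$ such that*
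$$\|e(x)\|=1,\qquad e(x)\perp v(x),\qquad\sup_{q\in F}|\langle e(x),a(x)-q\rangle|\le\varepsilon(x),$$
*and $e(x_n)\rightharpoonup0$ whenever $\varepsilon(x_n)\to0$.*

*Proof.* Take $v_n\in E$ as in the definition of thinness, with signs chosen so that $\langle v_n,v_{n+1}\rangle\ge0$. Normalizing the segments $[v_n,v_{n+1}]$ gives a continuous curve $\xi(t)$ of unit vectors in $E$ with $\xi(t)\rightharpoonup0$ and $\operatorname{wd}(\xi(t))\to0$ as $t\to\infty$. The inequalities
$$t\ge\frac1\varepsilon,\qquad|\langle\xi(t),v\rangle|\le\min\Big\{\frac12,\frac{\varepsilon}{4(1+R(a))}\Big\},\qquad\sup_{q\in F}|\langle\xi(t),a-q\rangle|\le\frac\varepsilon4$$
hold near any given $x$ for all large $t$. Choose a continuous $t(x)$ satisfying them, and let $e$ be the normalization of $\xi(t)-\langle\xi(t),v\rangle v$. This vector has norm at least $1/2$, and the stated properties follow. □

By a *closed embedding* into $W$ we mean a homeomorphism onto a relatively closed subset of $W$.

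**Lemma 2.8.** *Suppose $\dim E=\infty$. Let $X\subsetneq C$ be relatively open, $W\subsetneq H$ open, and $g:X\to W$ continuous. Let $\delta:X\to(0,\infty)$ satisfy*
$$\inf_n\delta(x_n)>0\quad\text{whenever }\{g(x_n)\}\text{ converges to a point of }W.\tag{2.5}$$
*Then there is a closed embedding $\Psi:X\to W$ with $\Psi(x)-g(x)\in E$ and $\|\Psi(x)-g(x)\|\le\delta(x)$.*

*Proof.* The function
$$\eta(w):=\tfrac14\min\Big\{\operatorname{dist}(w,H\setminus W),\ \inf_{x\in X}\big(\delta(x)+\|w-g(x)\|\big)\Big\}$$
is $\frac14$-Lipschitz, and it is positive on $W$ by (2.5). Write $E=\bigoplus_{j\ge1}E_j$ with infinite-dimensional summands and orthogonal projections $Q_j:H\to E_j$.

The mapping $x\mapsto(x,1/\operatorname{dist}(x,C\setminus X))\in H\oplus\mathbb R$ induces a complete compatible metric $\varrho$ on $X$. The Gaussian kernel on a Hilbert space is positive definite [13]. Hence there are mappings $\iota_j:X\to E_j$ with $\langle\iota_j(x),\iota_j(y)\rangle=\exp(-\varrho(x,y)^2)$. Each $\iota_j$ is a closed embedding into the unit sphere of $E_j$.

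Choose a continuous $t:X\to[1,\infty)$ with $\sum_{j>t(x)}\|Q_jg(x)\|^2\le\eta(g(x))^2$. Put $\chi(s)=\min\{1,s_+\}$, $\beta(s)=\min\{1,(s-1)_+,(4-s)_+\}$, and
$$\Psi:=g-\sum_j\chi(j-t)Q_jg+\eta(g)\sum_j\beta(j-t)\iota_j .$$
This mapping is continuous, and $\|\Psi-g\|\le3\eta(g)$. Thus $\Psi(X)\subset W$ and $\|\Psi-g\|\le\delta$. Moreover,
$$Q_j\Psi(x)=\eta(g(x))\,\beta(j-t(x))\,\iota_j(x)\qquad(j\ge t(x)+1).\tag{2.6}$$
The last nonzero component $Q_j\Psi(x)$ is therefore a positive multiple of $\iota_j(x)$, so $\Psi$ is injective.

Suppose $\Psi(x_n)\to w\in W$. Since $\eta(\Psi)\le2\eta(g)$, the numbers $\eta(g(x_n))$ are bounded away from zero. A convergent sequence has uniformly small tails, so (2.6) shows that $\{t(x_n)\}$ is bounded. Along a subsequence there is a fixed $j$ with $j-t(x_n)\in[2,3]$. Then $\iota_j(x_n)$ converges by (2.6), and so $x_n$ converges in $X$. Hence $\Psi$ is a closed embedding. □

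**Lemma 2.9.** *Let $\omega\in(0,1/2]$ and let $A$ be relatively closed in $H\setminus F$. Let $U:A\to H$ be continuous, with $Ua\ne a$ and $(a,Ua)$ an $\omega$-step for all $a\in A$. Then $U$ extends to some $T\in\mathcal A_\omega$. If, in addition, the conditions $a_n\in A$, $a_n\rightharpoonup a$ and $a_n-Ua_n\to0$ imply $a\in F$, then $T$ can be chosen with $I-T$ demiclosed at zero.*

*Proof.* For $u\notin F$, the set $\Gamma(u):=\{w:\sigma_\omega(u,w)\ge0\}$ is closed and convex. It contains $Bu:=u+\omega(Pu-u)$, with slack at least $\omega d(u)^2/2$. By concavity, the points of positive slack are dense in $\Gamma(u)$. For fixed $v\in E$ the function $u\mapsto\sigma_\omega(u,u-v)$ is continuous, so $\Gamma$ is lower semicontinuous. By Lemma 2.1, we may regard $U$ as a continuous selection of $\Gamma$ on $H\setminus F$.

Let $O$ be the set of $u\notin F$ such that $\|u-a\|+\|Uu-Ua\|<\frac12\|a-Ua\|$ for some $a\in A$. It is an open neighborhood of $A$, and for such $u$ and $a$,
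$$\|u-a\|\le\tfrac12\|a-Ua\|\le\|u-Uu\|.\tag{2.7}$$
Take a continuous $\lambda:H\setminus F\to[0,1]$ equal to $0$ on $A$ and to $1$ outside $O$. Define $T=(1-\lambda)U+\lambda B$ off $F$ and $T=I$ on $F$. Every $(u,Tu)$ is an $\omega$-step, and $T$ is continuous at the points of $F$ by (2.3). For $u\notin F$,
$$d(u)\|u-Tu\|\ge\langle u-Tu,u-Pu\rangle\ge(1-\lambda)\|u-Uu\|^2+\lambda\omega d(u)^2>0.\tag{2.8}$$
Thus $T\in\mathcal A_\omega$.

Let $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$. If $\liminf d(u_n)=0$, then $u\in F$. Otherwise (2.8) gives $\lambda(u_n)\to0$ and $u_n-Uu_n\to0$. Then $u_n\in O$ eventually, and (2.7) provides $a_n\in A$ with $a_n\rightharpoonup u$ and $a_n-Ua_n\to0$. The additional hypothesis yields $u\in F$. □

*Proof of Theorem 2.2.* Assume (ii), and put $S_k=T_k\cdots T_1$ and $S_0=I$. By (2.2),
$$D(x)\ge\sum_{j=1}^k\|S_{j-1}x-S_jx\|^2\ge\frac1k\|x-S_kx\|^2.\tag{2.9}$$
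Hence $\ell(x)\le\sqrt{kD(x)}+\|S_kx-Sx\|$, which gives (i). Also $\|x-T_1x\|^2\le D(x)\le2d(x)\ell(x)$, so demiclosedness passes from $I-T_1$ to $I-S$.

Now assume (i). We may suppose $\omega\le1/4$. Put $X=C\setminus F$. Applying (i) to constant sequences shows that $D>0$ on $X$.

*Step 1: a path from $x$ to $Sx$.* Define the following continuous functions of $x\in X$:
$$\nu=\min\Big\{1,\frac{D}{4\ell^2}\Big\},\qquad s_0=\pi-\arctan\nu,\qquad c=\frac{\exp(-\nu s_0)}{\sqrt{1+\nu^2}},$$
$$u_0=\frac{x-Sx}{\ell},\qquad r_0=\frac{\ell}{1+c},\qquad o_0=x-r_0u_0=Sx+cr_0u_0.$$
Since $1-c\le\pi\nu+\nu^2/2\le4\nu$, we have $(1-c^2)r_0^2\le D$. The identity
$$\|x-q\|^2-\|Sx-q\|^2=(1-c^2)r_0^2+2\ell\langle u_0,o_0-q\rangle$$
then gives $\langle u_0,o_0-q\rangle\ge0$ for all $q\in F$.

For $j\ge1$, put $o_j=Sx$, $s_j=\pi/2$ and $r_j=c\nu r_0\exp(-(j-1)\nu\pi/2)$. Lemma 2.7 successively provides continuous unit vectors $u_j\in E$ with
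$$u_j\perp u_{j-1},\qquad|\langle u_j,Sx-q\rangle|\le10^{-3}\nu r_j\quad(q\in F).$$
For $j\ge0$ consider the spiral arc
$$\gamma_j(s)=o_j+\rho\,(u_j\cos s+u_{j+1}\sin s),\qquad\rho=r_j\exp(-\nu s),\quad0\le s\le s_j.$$
The first arc starts at $x$. The arc $\gamma_j$ ends at $Sx+r_{j+1}u_{j+1}$, where the next one starts. Concatenation gives a path $\gamma(x,t)$, $t\ge0$, which is jointly continuous and satisfies
$$\|\gamma(x,t)-Sx\|\le\ell\min\{1,\exp(\nu(\pi-t))\}.\tag{2.10}$$

On the $j$th arc we have $\|\gamma'\|^2=(1+\nu^2)\rho^2$ and $\rho\ge r_j/24$. Furthermore,
$$\begin{aligned}-\frac{d}{ds}\|\gamma_j-q\|^2=2\nu\rho^2&+2\rho(\nu\cos s+\sin s)\langle u_j,o_j-q\rangle\\&+2\rho(\nu\sin s-\cos s)\langle u_{j+1},o_j-q\rangle .\end{aligned}$$
For $j=0$ the second term is nonnegative by the choice of $s_0$, and $\langle u_1,o_0-q\rangle=\langle u_1,Sx-q\rangle$. Each remaining term containing an inner product has absolute value at most $\nu\rho^2/10$. Consequently, on every arc,
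$$-\frac{d}{dt}\|\gamma-q\|^2\ge\nu\rho^2\ge\frac\nu2\|\gamma'\|^2\qquad(q\in F).\tag{2.11}$$

*Step 2: discretization.* Put $h=\omega\nu/2$ and
$$\Phi_k(x)=\gamma(x,kh),\qquad m_k(x)=\frac h2\int_{(k-1)h}^{kh}\|\gamma'\|^2\,dt>0.$$
The Cauchy–Schwarz inequality gives $\|\Phi_{k-1}-\Phi_k\|^2\le2m_k$. By (2.11), the squared distance to any $q\in F$ drops by at least $2m_k/\omega$ in this step. Hence
$$\sigma_\omega(\Phi_{k-1},\Phi_k)\ge m_k .$$
By (i) and the formulas for the radii, we have the following property.

(P) On every bounded subset of $X$ on which $\inf\ell>0$, the function $\nu$ and each $m_k$ are bounded away from zero.

Apply (2.10) separately where $\ell$ is small and where it is not. Together with (P), this shows that $\Phi_k\to S$ uniformly on bounded subsets of $X$.

*Step 3: the factors.* Since $\omega\le1/4$, (2.3) gives
$$\|\Phi_k(x)-q\|\ge2^{-k}\|x-q\|\qquad(q\in F).\tag{2.12}$$
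In particular, $\Phi_k(X)\subset H\setminus F$. For $k\ge1$ let
$$\delta_k=\min\Big\{\frac{\ell}{2k},\ \frac{\omega m_k}{24R(x)},\ \frac{\omega m_{k+1}}{24R(x)}\Big\}.$$
Suppose $\Phi_k(x_n)\to w\notin F$. Then $\{x_n\}$ is bounded by (2.12). If $\ell(x_n)\to0$ along a subsequence, then $x_n\to w$ along it by (2.10), and $Sw=w$, a contradiction. So $\inf\ell(x_n)>0$, and (P) shows that $\delta_k$ satisfies (2.5).

Lemma 2.8 yields closed embeddings $\Psi_k:X\to H\setminus F$ within $\delta_k$ of $\Phi_k$. The inclusion $\Psi_0$ of $X$ is also a closed embedding. By Lemma 2.6, $\sigma_\omega(\Psi_{k-1},\Psi_k)\ge m_k/2$. Lemma 2.9 extends $\Psi_k\circ\Psi_{k-1}^{-1}$ to some $T_k\in\mathcal A_\omega$. The product $T_k\cdots T_1$ equals $\Psi_k$ on $X$ and $I$ on $F$. As $\delta_k\le d(x)/k$, this proves (ii).

*Step 4: demiclosedness.* Let $I-S$ be demiclosed at zero. Suppose $a_n=\Psi_{k-1}(x_n)\rightharpoonup a$ and $a_n-\Psi_k(x_n)\to0$. Inequality (2.12) also holds for the $\Psi_k$, so $\{x_n\}$ is bounded. Moreover,
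$$m_k(x_n)/2\le d(a_n)\|a_n-\Psi_k(x_n)\|\to0.$$
By (P), $\ell(x_n)\to0$. Hence $x_n\rightharpoonup a$ and $a\in F$. The last part of Lemma 2.9 now applies. □

*Proof of Theorem 2.3.* (a) Let $\theta=\pi/N$ and $z_k=(a_k,b_k)=\kappa^k(\cos k\theta,\sin k\theta)$. Then
$$\langle z_{k-1}-z_k,z_k\rangle=\kappa^{2k-1}(\cos\theta-\kappa).\tag{2.13}$$
For $\kappa=\cos\theta$ we also have
$$a_{k-1}-a_k=\cos^{k-1}\theta\,\sin\theta\,\sin k\theta.\tag{2.14}$$
By (2.4), we can fix $\kappa\in(0,\cos\theta)$ so close to $\cos\theta$ that $a_0>\dots>a_{N-1}$ and $c:=-a_{N-1}\ge2\omega-1$. Let $\mu\in(0,1)$ be a lower bound for $b_k$ and for (2.13) when $1\le k\le N-1$.

For $x\in X:=C\setminus F$, write $y=Sx$, $R=R(x)$, and
$$u=\frac{x-y}{\ell},\quad r=\frac{\ell}{1+c},\quad o=x-ru=y+cru,\quad\tau=\frac{\mu r^2}{100R},\quad\varepsilon=\frac{\tau\,d(y)}{100R}.$$
For $q\in F$ we have $\langle u,o-q\rangle\ge\ell/(2\omega)-r\ge0$. In particular, $r\le R$. Also $0<\varepsilon\le\tau/100$. Take $e$ from Lemma 2.7 with $v=u$ and $a=y$, and put
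$$\Phi_k=o+r(a_ku+b_ke)\quad(0\le k\le N-1),\qquad\Phi_N=y.$$
For $1\le k\le N-1$ and $q\in F$,
$$\langle\Phi_{k-1}-\Phi_k,\Phi_k-q\rangle\ge r(a_{k-1}-a_k)\langle u,o-q\rangle+\mu r^2-r\varepsilon\ge99\tau R.$$

Note that $\Phi_{N-1}=y+rb_{N-1}e$. Replace this point by $\Phi_{N-1}+\tau\mathbf n$, where $\mathbf n=(y-Py)/d(y)\in E$. By Lemma 2.6, the preceding step loses at most $24\tau R$ of its slack. The last step now satisfies
$$\langle\Phi_{N-1}-y,y-q\rangle\ge\tau d(y)-r\varepsilon\ge99\varepsilon R.$$
Thus all $N$ steps have $\sigma_{1/2}\ge99\varepsilon R$.

For $1\le k\le N-1$ we have $\Phi_k\notin F$, $\|\Phi_k-x\|\le3r$ and $\langle e,\Phi_k-q\rangle\ge\mu r/2$. Suppose $\Phi_k(x_n)\to w$ and $\varepsilon(x_n)\to0$. Then $e(x_n)\rightharpoonup0$, so $r(x_n)\to0$. Hence $x_n\to w$ and $w\in F$. This verifies (2.5) with $W=H\setminus F$ and $\delta=\varepsilon$.

Replace $\Phi_1,\dots,\Phi_{N-1}$ by the closed embeddings $\Psi_k$ of Lemma 2.8, and put $\Psi_0=I$ and $\Psi_N=S$. All slacks remain positive by Lemma 2.6. Extending each $\Psi_k\circ\Psi_{k-1}^{-1}$ by Lemma 2.9 gives the $N$ factors.

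(b) We write $S=V_3V_2V_1S'$, where $V_j\in\mathcal A_{1/2}$ and $S'$ satisfies the hypotheses of (a). Let $e_0\in E$ be a unit normal of a hyperplane containing $F$. For a small constant $\eta\in(0,1/60)$, put
$$\tau=\eta\min\{1,\ell^2/R(x)\}\ \text{ on }C\setminus F,\qquad\tau=0\ \text{ on }F.$$
This function is continuous because $\tau\le2\eta\ell$. On $X:=\{x\in C:Sx\notin F\}$, define $y$ and $\mathbf n$ as above, and let
$$s=\min\{d(y),\tau\},\qquad\lambda=\min\{1,(2-d(y)/\tau)_+\}.$$
Take $e$ from Lemma 2.7 with $v=e_0$, $a=y$ and $\varepsilon=s/8$. In particular, $|\langle e,\mathbf n\rangle|\le1/8$. Set
$$g_3=y,\quad g_2=y+s(\mathbf n+4e),\quad g_1=g_2+3s(\lambda e_0+e),\quad g_0=g_1+(\tau-s)e_0+se.$$
For $q\in F$ we have
$$\langle\mathbf n+4e,y-q\rangle\ge\frac s2,\qquad\langle e,g_j-q\rangle\ge\frac{15s}4\ \ (j\le2),\qquad\langle e_0,g_2-q\rangle\ge-d(y)-s.$$
If $\lambda>0$, then $d(y)\le2s$. If $\tau>s$, then $d(y)=s$ and $\lambda=1$, so $\langle e_0,g_1-q\rangle\ge s$. It follows that
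$$\sigma_{1/2}(g_{j-1},g_j)\ge s^2/2\qquad(j=1,2,3).$$
We also have
$$\|g_2-y\|\le5s,\qquad\|g_1-y\|\le11s,\qquad\|g_0-y-\tau e_0\|\le13s.\tag{2.15}$$
The set $G:=F+\mathbb Re_0$ is closed. Since $e\perp e_0$, we have $\operatorname{dist}(g_j,G)\ge15s/4$ for $j\le2$.

We claim that
$$g_j(x_n)\to w\notin F\ \text{ and }\ s(x_n)\to0\quad\Longrightarrow\quad d(Sx_n)\to0.\tag{2.16}$$
Indeed, $\{Sx_n\}$ is bounded by (2.15). If $\tau(x_n)\to0$ along a subsequence, then $\ell(x_n)\to0$ along it, because $R(x)\le R(Sx)+\ell(x)$. This would give $x_n\to w$ and $w\in F$. Thus $\tau(x_n)$ is bounded away from zero, and eventually $s(x_n)=d(Sx_n)$.

Put $M=R(y)+14$ and $\delta=s^2/(100M)$. By (2.15) and (2.16), condition (2.5) holds for $g_1,g_2$ with $W=H\setminus F$, and for $g_0$ with $W=H\setminus G$. Let $\Psi_0,\Psi_1,\Psi_2$ be the corresponding closed embeddings. Since $R(g_j)\le M$, Lemma 2.6 shows that the three slacks remain positive. Lemma 2.9 gives $V_2,V_3\in\mathcal A_{1/2}$ with $V_2\Psi_1=\Psi_2$ and $V_3\Psi_2=S$ on $X$.

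To define $V_1$, use the set $A=\Psi_0(X)\cup(G\setminus F)$, which is relatively closed in $H\setminus F$. Put $U=\Psi_1\circ\Psi_0^{-1}$ on $\Psi_0(X)$ and $U=P$ on $G\setminus F$. Continuity needs checking only when $\Psi_0(x_n)\to w\in G\setminus F$. In that case $s(x_n)\to0$, because $\operatorname{dist}(\Psi_0,G)\ge s$. By (2.15) and (2.16),
$$PSx_n+\tau(x_n)e_0\to w.$$
Applying $P$ gives $PSx_n\to Pw$, and hence $\Psi_1(x_n)\to Pw$. So $U$ is continuous, and it extends to some $V_1\in\mathcal A_{1/2}$.

Let $S'=\Psi_0$ on $X$ and $S'=S+\tau e_0$ on $C\setminus X$. This mapping is continuous, since $\|S'x-Sx-\tau e_0\|\le14d(Sx)$. It sends no point of $C\setminus F$ into $F$, and $V_3V_2V_1S'=S$. Finally, choose $\omega'>\omega$ still satisfying (2.4). Since $\|S'-S\|\le15\tau$, Lemma 2.6 gives
$$\sigma_{\omega'}(x,S'x)\ge\Big(\frac1{2\omega}-\frac1{2\omega'}-\frac{180\eta}{\omega'}\Big)\ell^2 .$$
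For small $\eta$ this is positive off $F$. Hence $S'\in\mathcal A_{\omega'}(C)$, and (a) completes the proof. □

*Proof of Theorem 2.4.* (a) Fix $x_0\notin F$ and $p=Px_0$. A factorization would give $\frac12$-steps $x_0,\dots,x_N$, some possibly trivial, with $x_N-p=-(2\omega-1)(x_0-p)$. Let $\theta_k$ be the angle between $x_{k-1}-p$ and $x_k-p$. Then
$$0<\|x_k-p\|\le\|x_{k-1}-p\|\cos\theta_k,\qquad\sum_k\theta_k\ge\pi.$$
The function $\log\cos$ is concave and decreasing on $[0,\pi/2)$. Thus $2\omega-1\le\cos^N(\pi/N)$, a contradiction.

(b) Here $\operatorname{diam}F_0>0$. Let $\{q_i\}_{i\ge1}$ be dense in $F_0$ and put $p^*=\sum2^{-i}q_i$. A nonzero functional attaining its maximum over $F$ at $p^*$ would be constant on $F$. Hence $p^*$ is not a support point of $F$. Define
$$Sx=(1-t)Px+t(p^*+P_LPx),\qquad t=\frac{d(x)^2}{10R(x)^2}.\tag{2.17}$$
The vector $Sx-Px$ lies in $E$ and has norm at most $d(x)^2/(10R(x))$. Therefore
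$$\langle x-Sx,x-q\rangle\ge\tfrac9{10}d(x)^2\ge\tfrac23\|x-Sx\|^2,$$
so $S\in\mathcal A_{3/4}$. For $x\notin F$, the point $Sx$ belongs to $F$ and is not a support point. However, a $\frac12$-step from $u\notin F$ to $w\in F$ ends at a support point, because $\langle u-w,w-q\rangle\ge0$ on $F$. Later factors leave $w$ fixed. So $S$ is not a finite product.

(c) If $F$ has an interior point, use (2.17) with $p^*\in F_0\cap\operatorname{int}F$. For $x\notin F$ we have $Sx\in\operatorname{int}F$. By the argument in (b), no partial product takes $x$ into $\operatorname{int}F$, so neither does their limit.

Suppose now that $F$ lies in a closed hyperplane and is not thin. Then $K:=(F-F)^\perp$ is nonzero and finite-dimensional. There is $r>0$ such that
$$\operatorname{wd}(v)\ge r\|v\|\qquad(v\in K^\perp).\tag{2.18}$$
Otherwise some unit vectors in $K^\perp$ would have widths tending to zero. Their weak cluster points would lie in $K\cap K^\perp=\{0\}$, making $F$ thin.

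Let $V$ be an orthogonal transformation of $K$ with determinant $-1$, and define
$$Sx=Px+\tfrac12VP_K(x-Px).$$
Then $\|x-q\|^2-\|Sx-q\|^2\ge\frac34d(x)^2\ge\frac13\|x-Sx\|^2$, so $S\in\mathcal A_{3/4}$.

Assume that $S$ is a finite or infinite product. Fix $p\in F$ and consider $x=p+b$ with $b\in K$ and $\|b\|=r$. Then $Sx=p+Vb/2$. The distance to each $q\in F$ is nonincreasing along the segment of a $\frac12$-step. Hence every point $w$ of the polygon through $x,T_1x,T_2T_1x,\dots$ satisfies $\|Sx-q\|\le\|w-q\|\le\|x-q\|$, that is,
$$r^2/4\le\|w-p\|^2+2\langle w-p,p-q\rangle\le r^2\qquad(q\in F).$$
Thus $\|w-p\|\ge r/2$ and $\operatorname{wd}(w-p)\le3r^2/8$. By (2.18), $P_K(w-p)\ne0$.

The projected polygons therefore give a homotopy in $K\setminus\{0\}$ between $b\mapsto b$ and $b\mapsto Vb/2$ on the sphere $\|b\|=r$. For an infinite product, stop at a partial product within $r/4$ of $S$ and finish along a segment. Such a homotopy is impossible, since the two mappings have degrees $1$ and $-1$ (or opposite signs, if $\dim K=1$). □

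*Proof of Corollary 2.5.* By (2.9), a product of $N$ members of $\mathcal A_{1/2}$ lies in $\mathcal A_{N/(N+1)}$, and an infinite product is a strongly quasinonexpansive member of $\mathcal A_1$. Since $\cos^N(\pi/N)\to1$, part (a) follows from Theorems 2.3(b) and 2.4(b), (c).

In (b), if $\dim E=\infty$, then $F$ is thin and Theorem 2.2 applies. If $\dim E<\infty$, then $F$ is not thin, and it either has an interior point or lies in a closed hyperplane. Theorem 2.4(c) then applies. □

*Remark 2.10.* Let $F$ be thin and lie in a closed hyperplane. For $\omega\in(1/2,1)$, let $N$ be the least integer at least $3$ satisfying (2.4). Since $\cos^N(\pi/N)$ is strictly increasing, the worst-case number of firmly quasinonexpansive factors for $\mathcal A_\omega$ lies between $N-1$ and $N+3$. It is therefore
$$\frac{\pi^2}{4(1-\omega)}+O(1).$$
The value $1/2$ cannot be lowered in Corollary 2.5(a). By (2.3), a finite product $S$ of factors with parameters $\omega_k<1/2$ satisfies $d(Sx)\ge\prod_k(1-2\omega_k)\,d(x)$, so it cannot equal $P$.

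*Remark 2.11.* The same spiral gives a dilation theorem for nonexpansive mappings. Let $T:C\to H$ be nonexpansive, $N\ge3$, $\omega>0$ and $2\omega-1\le\cos^N(\pi/N)$. Then there are $N$ firmly nonexpansive self-mappings of $H\oplus H$ whose product sends $(x,0)$ to $(T_\omega x,0)$ for all $x\in C$.

Indeed, after relaxing $T$ we may assume $2\omega-1=\cos^N(\pi/N)$. Take $\kappa=\cos\theta$, $J=(I+T)/2$ and $J'=I-J$, and put $\Phi_k=(J+a_kJ',\,b_kJ')$ for $0\le k\le N$. Write $\Delta$ for the difference of values at two points of $C$. By (2.13) and (2.14),
$$\langle\Delta\Phi_{k-1}-\Delta\Phi_k,\Delta\Phi_k\rangle=(a_{k-1}-a_k)\langle\Delta J',\Delta J\rangle\ge0.$$
So $U_k:\Phi_{k-1}(x)\mapsto\Phi_k(x)$ is well defined and firmly nonexpansive. Kirszbraun's theorem extends the nonexpansive mapping $2U_k-I$ to $H\oplus H$, and this gives the factors.

*Example 2.12.* On $\ell^2$, let $Sx=-x/(1+\|x\|)$, so that $F=\{0\}$. Since $\|x\|-\|Sx\|=\|x\|^2/(1+\|x\|)$ and $\|x-Sx\|\ge\|x\|$, the mapping $S$ satisfies the hypotheses of Theorem 1.1. Membership in $\mathcal A_\omega$ would require $1/(1+\|x\|)\le2\omega-1$ for all $x\ne0$. Hence $S$ is not averaged for any $\omega<1$, and it is not a finite product of members of $\mathcal A_{1/2}$. Nevertheless, by Theorem 2.2, it is an infinite product of mappings $T_k\in\mathcal A_{1/4}$ with every $I-T_k$ demiclosed at zero.

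## 3. Conclusion

In a separable infinite-dimensional Hilbert space, every continuous mapping covered by Theorem 1.1 whose fixed-point set is compact, or affine of infinite codimension, is an infinite product of mappings covered by Maingé's argument for $\omega<1/2$. For fixed-point sets of the form (2.1), we have determined exactly when every continuous averaged mapping has a finite factorization into continuous mappings with the same fixed points satisfying (1.1). We have not decided whether thinness is necessary in Theorem 2.2 when $F$ has empty interior and lies in no closed hyperplane.
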